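# The Optimal Conditioning Exponent of Radially Weighted Vandermonde Operators in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multivariate Vandermonde operator whose frequencies fill a ball of radius $R$ and whose nodes are $\Delta$-separated but otherwise arbitrary. Beurling–Selberg approximation places its normalized Gram matrix within $O((R\Delta)^{-1})$ of the identity. We prove that in every sufficiently large dimension $d$ the distance is $O_{d,\varepsilon}((R\Delta)^{-2+\varepsilon})$ for each $\varepsilon>0$, and that the exponent $2$ is optimal. Thus the optimal exponent in the lattice point problem for ellipsoids persists, in these dimensions, without any arithmetic assumption on the nodes. The estimate extends to radial weights of bounded variation. In the same dimensions and up to the same $\varepsilon$, it determines the thinnest annuli that guarantee stable inversion, and it gives the decay of spherical averages of well-distributed sets conjectured by Iosevich and Rudnev. The proof repeatedly simplifies a description of the nodes by approximate groups.

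**Keywords:** multivariate Vandermonde operators; spectral conditioning; large sieve; spherical averages; approximate groups.

## 1. Introduction

For nodes $\boldsymbol\tau=(\tau_1,\dots,\tau_r)$ on the torus $\mathbb R^d/T\mathbb Z^d$, the weighted Vandermonde operator is
$$
[\Phi_{\boldsymbol\tau}\boldsymbol x]_k=w_k\sum_{j=1}^r x_j\,\mathrm e^{2\pi\mathrm i\langle k/T,\tau_j\rangle},\qquad k\in\mathbb Z^d .
$$
Its extreme singular values measure how stably the amplitudes of point sources can be recovered from Fourier data. A basic question is how fast they approach each other as the node separation $\Delta$ grows.

In dimension one, extremal bandlimited functions answer this question [2]. Multivariate bounds for cubes and balls appear in [3, 4]. Gabet, Ferreira Da Costa and Lee [1] treated radial weights of bounded variation by superposing the ball approximants of Holt and Vaaler [5]. For a ball of radius $R$, their bound on the relative spectral error is asymptotic to $d/(R\Delta)$. They do not claim that it is optimal.

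The case of a single node suggests the true rate, because it is the lattice point problem for a ball. Landau's argument [6] gives the relative error $R^{-2d/(d+1)}$. It only sums absolute values, so it also applies to separated nodes. The optimal error $R^{-2}$ for all lattices was obtained by Bentkus and Götze [7] for $d\ge9$, and by Götze [8] for $d\ge5$. Their proofs rest on the group structure of the lattice.

For sets without such structure, Iosevich and Rudnev [9, Remark 1.2] conjectured that spherical averages of exponential sums still decay as they do for the integer lattice. The recent proof of the Falconer conjecture by OpenAI, as presented in [10], controls related averages in mean square over the radius. Conditioning requires an estimate at each individual radius. The local Mizohata–Takeuchi inequality, the natural general estimate at a single radius, is false for the sphere [11].

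The main contribution of this paper is the optimal exponent $2$ for arbitrary separated nodes in every dimension $d\ge d_0$. Here $d_0$ is a large absolute constant that we do not compute, and the bounds lose an arbitrarily small power. We know of no earlier result giving this exponent for arbitrary separated nodes in any dimension.

Several ingredients are known:

- the multiplicative inequality of Bentkus and Götze [7], which we adapt to approximate groups;
- the double large sieve [12] and the Halász–Montgomery method [13];
- the Balog–Szemerédi–Gowers theorem [14], applied to measures as by Bourgain and Gamburd [15];
- the Mellin transform approach to spherical means [16];
- the layer decomposition and truncation of [1].

The new elements are a bound for additively sparse configurations (Lemma 4.1) and the iteration built on it (Section 5).

The paper is organized as follows. Section 2 states the results and the bilinear estimate behind them. Sections 3–5 prove that estimate, and Section 6 deduces the spectral bound. Section 7 discusses what remains open. The appendices prove three auxiliary lemmas.

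**Algebraic notation.** We write $\|\cdot\|$ for the operator norm and $\kappa_2$ for the spectral condition number. The symbol $|\cdot|$ denotes Euclidean length or Lebesgue measure, and $\#$ denotes cardinality. For sets, $A+B$ is the sumset and $tA$ is a dilate. We write $A\prec_KB$ if $A$ is covered by at most $K$ translates of $B$.

**Asymptotic notation.** The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$ and $\varepsilon$. The unsubscripted letter $C$ always denotes an absolute constant, **independent of $d$**, which may change from line to line.

**Standing notation.** We put $e(t)=\mathrm e^{2\pi\mathrm it}$ and $\widehat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$.

## 2. Main results

### 2.1. Radially weighted Vandermonde operators

We use the setting of [1]. Let $|w_k|^2=\varphi(|k|/T)$, where $\varphi\ge0$ has bounded variation on $]0,+\infty[$ and
$$E:=\int_{\mathbb R^d}\varphi(|\xi|)\,d\xi<+\infty .$$
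At a jump, $\varphi$ takes the mean of its one-sided limits, and $\varphi(0)=\varphi(0^+)$. The nodes are distinct. Their separation $\Delta$ is the smallest distance between distinct points of the periodic set $\{\tau_1,\dots,\tau_r\}+T\mathbb Z^d$.

**Theorem 2.1 (Radial conditioning bound).** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $0<\varepsilon<1$, and suppose that*
$$
W_{\Delta,\varepsilon}:=\Delta^{-d}\int_{]0,+\infty[}(1+\rho\Delta)^{d-2+\varepsilon}\,d|D\varphi|(\rho)<+\infty .
$$
*Then $\Phi_{\boldsymbol\tau}$ is bounded and*
$$
\|\Phi_{\boldsymbol\tau}^*\Phi_{\boldsymbol\tau}-T^dE\,I_r\|\le C_{d,\varepsilon}\,T^d\,W_{\Delta,\varepsilon}.
$$

The proof is completed in Section 6. In fixed dimension, the error in [1] is comparable to the same expression with $d-1$ in place of $d-2+\varepsilon$.

### 2.2. Low-pass filters, annular filters and spheres

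Write
$$\mathcal D:=\|(T^dE)^{-1}\Phi_{\boldsymbol\tau}^*\Phi_{\boldsymbol\tau}-I_r\|$$
for the relative spectral error. A profile with a single jump gives the following.

**Corollary 2.2 (Radial low-pass).** *Let $d\ge d_0$ and $0<\varepsilon<1$, and let $\varphi$ be the indicator of $[0,R]$. If $R\Delta$ is large enough in terms of $d$ and $\varepsilon$, then*
$$
\mathcal D\le C_{d,\varepsilon}(R\Delta)^{-2+\varepsilon},\qquad \kappa_2(\Phi_{\boldsymbol\tau})\le1+C_{d,\varepsilon}(R\Delta)^{-2+\varepsilon}.
$$

**Proposition 2.3 (Optimality).** *Let $d\ge4$, $R>0$, and let $s$ be large. For the same filter, there are a period $T$ and two nodes with $s\le R\Delta\le3s$ such that $\mathcal D\gtrsim s^{-2}$ and $\kappa_2(\Phi_{\boldsymbol\tau})-1\gtrsim s^{-2}$.*

*Proof.* Take the nodes $0$ and $(T/2,\dots,T/2)$, so that $\Delta=T$. Suppose that $(RT)^2$ is not an integer. The diagonal Gram entries are then $\#\{k:|k|\le RT\}\asymp s^d$, and the off-diagonal entry is $\sum_{|k|\le RT}(-1)^{|k|^2}$.

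By the pigeonhole principle, some integer $n\in[2s^2,8s^2]$ has $\gtrsim s^{d-2}$ representations as $|k|^2$. For one of the choices $(RT)^2=n\pm\frac12$, the off-diagonal entry therefore has modulus $\gtrsim s^{d-2}$. ∎

A profile with two jumps, for which $E\asymp b^{d-1}(b-a)$, gives the next bound.

**Corollary 2.4 (Radial annulus).** *Let $d\ge d_0$ and $0<\varepsilon<1$, and let $\varphi$ be the indicator of $[a,b]$, where $0<a<b$ and $b\Delta\ge1$. Then*
$$
\mathcal D\le C_{d,\varepsilon}\,\frac{(b\Delta)^{-1+\varepsilon}}{(b-a)\Delta}.
$$

An annulus whose width is a large multiple of $\Delta^{-1}(b\Delta)^{-1+\varepsilon}$ thus guarantees stable inversion, whereas the bound of [1] requires width of order $\Delta^{-1}$. The new width is optimal up to $\varepsilon$: when $T=\Delta$, an annulus of width comparable to $\Delta^{-1}(b\Delta)^{-1}$ can miss the sampling lattice.

**Corollary 2.5 (Spherical averages).** *Let $d\ge d_0$, $0<\varepsilon<1$ and $q,R\ge1$. If $X$ is a $1$-separated subset of a ball of radius $q$, then*
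$$
\int_{S^{d-1}}\Big|\sum_{x\in X}a_x\,e(R\,\omega\cdot x)\Big|^2d\omega\le C_{d,\varepsilon}R^\varepsilon\Big(1+\frac qR\Big)\sum_{x\in X}|a_x|^2 .
$$

The proof is in Section 6. With $a_x=q^{-d}$ and $t=Rq\in[q,q^2]$, the right side is $O(t^{-d/2+\varepsilon})$. Iosevich and Rudnev proved the bound $t^{-(d-1)/2}$ and conjectured this gain of $\sqrt t$ [9, Theorem 1.1 and Remark 1.2].

### 2.3. A bilinear estimate

All the upper bounds above come from one inequality.

**Proposition 2.6.** *Let $d\ge d_0$, $0<\varepsilon<1$, $C_0\ge1$, and $L\ge L_0(d,\varepsilon,C_0)$. Let $X,Y$ be $1$-separated subsets of $\{|x|\le C_0L\}$ whose first coordinates satisfy $x_1-y_1\ge L/C_0$. If $|a_x|,|b_y|\le1$ and $Q\ge L^\varepsilon$, then*
$$
L^{1-2d}\Big|\sum_{x\in X,\ y\in Y}a_xb_y\,e(L|x-y|)\Big|\le Q\,\frac{\#X\,\#Y}{L^{2d}}+Q^{-10}.
$$

This is trivial for $Q\ge L$, so we assume $Q\le L$.

The proof writes $e(L|x-y|)$ as a superposition of the phases $e(s|x-y|^2)$. If the points are described by suitably regular approximate groups of complexity $\Omega$, only $\Omega^{C/\sqrt d}$ values of $s$ matter for each pair of points. An inverse theorem then yields a new description, of complexity $\Omega^{C/\sqrt d}$. Groups that are not regular are improved by passing to a thinner slab. For large $d$, these steps reduce the complexity below any power of $L$.

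## 3. Slabs, approximate groups and resonances

The symbols of Sections 3–5 and of the appendices are independent of those of Sections 2.1–2.2. We fix $\varepsilon$ and a large $d$, and put $m=\lfloor\sqrt d\rfloor$.

We argue along a sequence $L\to\infty$, passing to subsequences when needed. Implicit constants are independent of $L$, and $A\lessapprox B$ means $A\le L^{o(1)}B$. The parameters $K,\Lambda,\Omega$ always lie between fixed positive powers of $L$, so any fixed positive power of them absorbs a factor $L^{o(1)}$. Errors smaller than every power of $L$ are called negligible and are omitted.

### 3.1. Expansion in quadratic phases

An *instance* consists of an $m$-dimensional subspace $V$, a width $H\in[L^{0.95},L]$, two $1$-separated sets $X,Y$, and coefficients $|a_x|,|b_y|\le1$. Writing $x=(x',x'')\in V\times V^\perp$, we require
$$
|x'|,|y'|\lesssim L,\qquad |x''|,|y''|\lesssim H,\qquad |x'-y'|\gtrsim L\qquad(x\in X,\ y\in Y).
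$$
Put $h=H^2/L\ge L^{0.9}$ and $N=L^mH^{d-m}$. Define the mass $\mathfrak m(A)=\#A/N$ and the form
$$
\mathcal T=\frac L{N^2}\sum_{x,y}a_xb_y\,e(L|x-y|).
$$
In the coordinates $V\times V^\perp$, let
$$P=[-h,h]^m\times[-H,H]^{d-m},\qquad P^*=[-\tfrac1h,\tfrac1h]^m\times[-\tfrac1H,\tfrac1H]^{d-m}.$$
We write $O(P)$ for a bounded dilate of $P$.

Cut $V$ into cubes of side $h$. The points of $X$, or of $Y$, above one cube form a *box*. To each box we attach the projection $z\in V$ of one of its points. The box lies in $z+O(P)$ and has mass $\lesssim(h/L)^m$.

A *labeling* assigns to each point a number $w\asymp1$ in $H^{-2}\mathbb Z$. The *classes* of a set are its maximal subsets lying in one box and carrying one label. For the classes $X_i$ of $X$ and $Y_j$ of $Y$, and for $k\asymp1$, define
$$
\beta_{ij}(k)=\frac1{\#X_i\,\#Y_j}\Big|\sum_{x\in X_i,\ y\in Y_j}a_xb_y\,e(kw_iw_j|x-y|^2)\Big|,
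$$
$$
G_k(i,j)=\frac Lh\,\mathbf 1\Big\{\Big||z_i-z_j|-\frac L{2kw_iw_j}\Big|\lesssim h\Big\},\qquad
\mathcal S_k=\sum_{i,j}G_k(i,j)\,\mathfrak m(X_i)\,\mathfrak m(Y_j)\,\beta_{ij}(k).
$$

**Lemma 3.1.** *With suitable constants in these definitions, $|\mathcal T|\lesssim H^2\int_{k\asymp1}\mathcal S_k\,dk$.*

*Proof.* On $X_i\times Y_j$, the number $u=|x-y|^2$ is comparable to $L^2$ and equals $|z_i-z_j|^2+O(Lh)$. Let $g(u)=\chi(u)e(L\sqrt u)$, where $\chi$ is a smooth cutoff to this range.

The second derivative test gives $|\widehat g(s)|\lesssim L$. Unless $s\asymp1$ and $L/(2s)=|z_i-z_j|+O(h)$, each integration by parts gains a factor $h^{-2}$, so such $s$ contribute negligibly. Apply Fourier inversion to $g$, substitute $s=kw_iw_j$, and use $L^2=H^2\cdot L/h$. ∎

We also regard $G_k$ as a kernel on $(X,\mathfrak m)\times(Y,\mathfrak m)$. The next lemma is proved in Appendix A.

**Lemma 3.2 (Spherical shells).** *For every labeling, the following hold.*

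(a) *For $\kappa\ge1$, $\iint G_k\lesssim\kappa\,\mathfrak m(X)\mathfrak m(Y)+\kappa^{1-m/2}$. In particular, $\iint G_k\lesssim1$.*

(b) *The Hilbert–Schmidt norm of $G_kG_k^*$ is $O(1)$.*

(c) *For $0<t\lesssim1$, the pairs $(y,\tilde y)\in Y^2$ with*
$$|z(y)-z(\tilde y)|=\frac{tL}{w(y)w(\tilde y)}+O(h)$$
*have mass $O(h/L)$.*

### 3.2. Approximate groups

A *$K$-group* is a compact symmetric set $\Gamma\subset O(P)$ that contains a fixed dilate of $P^*$ and satisfies $\Gamma+\Gamma\prec_K\Gamma$. We use two standard facts [14, Chapter 2].

**(F1)** If $\Gamma,\Gamma'$ are $K$-groups and $|\Gamma\cap(x+\Gamma')|\ge|\Gamma|/K$, then $\Gamma\prec_{K^C}\Gamma'$.

This is Ruzsa's covering lemma applied to the intersection.

**(F2)** Let $\Gamma$ be symmetric with $\Gamma+\Gamma\prec_K\Gamma$, let $D$ be a centered rectangle, and put $\Gamma_D=(\Gamma+\Gamma)\cap D$. Then $\Gamma\cap(x+D/2)$ lies in a translate of $\Gamma_D$. Consequently $\Gamma_D+\Gamma_D\prec_{K^C}\Gamma_D$.

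Let $\delta(\tau;A,B)$ be the norm of the operator $L^2(B)\to L^2(A)$ with kernel $e(2\tau x\cdot y)$. It is translation invariant and subadditive in each set, and
$$\delta(\tau;A,B)\le\min\{|2\tau|^{-d/2},\ (|A||B|)^{1/2}\}.$$
For $A,B\subset O(P)$, changing $\tau$ by $O(H^{-2})$ changes $\delta$ by a bounded factor, as one sees by expanding the extra exponential in a power series.

Suppose that $A$ and $B$ lie in parallel rectangles with sides $U_l$ and $V_l$. The double large sieve [12, Lemma 2.4] gives
$$
\delta(\tau;A,B)^2\lesssim\prod_{l=1}^d(1+|\tau|U_lV_l)\ \sup_D|A\cap D|\ \sup_{D'}|B\cap D'|. \tag{3.1}
$$
Here $D$ and $D'$ range over rectangles with sides $(|\tau|V_l)^{-1}$ and $(|\tau|U_l)^{-1}$, respectively.

**Lemma 3.3 (A common partner).** *Let $\Gamma_1,\Gamma_2,\Gamma'$ be $K$-groups. Suppose that, for $l=1,2$, we have $k_l\asymp1$, $|\Gamma_l||\Gamma'|\le K$ and $\delta(k_l;\Gamma_l,\Gamma')\ge1/K$. Then $k_1\Gamma_1\prec_{K^C}k_2\Gamma_2$.*

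*Proof.* After dilating, assume $2k_l=1$. Choose unit vectors $f_l\in L^2(\Gamma_l)$ with $\int_{\Gamma'}|\widehat f_l|^2\ge K^{-C}$. Averaging over modulations of $f_2$ by elements of $\Gamma'+\Gamma'$, we can arrange that
$$\|f_1*f_2\|_2^2\ge K^{-C}/|\Gamma'|\ge K^{-C}|\Gamma_1|.$$
By Cauchy–Schwarz, the left side is at most $\sup_x|\Gamma_1\cap(x+\Gamma_2)|$. Now apply (F1). ∎

Define the multiplicity
$$\operatorname{mult}\Gamma=|P^*|^{-1}\sup_x|\Gamma\cap B(x,1)|.$$
An $\Omega$-group is *regular* if $\operatorname{mult}\Gamma\le L^{d/100}$ and
$$
\sup_x|\Gamma\cap(x+\sigma P^*)|\le\Omega\,\sigma^{d/10}|P^*|\qquad(1\le\sigma\le L^{1/2}). \tag{3.2}
$$
We also need the dual condition
$$
\sup_x|\Gamma\cap(x+P/\sigma)|\le\Omega^C\sigma^{-9d/10}|\Gamma|\qquad(1\le\sigma\le L^{1/2}). \tag{3.3}
$$

**Lemma 3.4 (Resonances are rare).** *Let $\Gamma,\Gamma'$ be regular $\Omega$-groups. Put*
$$\bar\delta(\tau)=\frac{\delta(\tau;\Gamma,\Gamma')}{(|\Gamma||\Gamma'|)^{1/2}},\qquad \Theta=1+\frac1{|\Gamma||\Gamma'|}.$$

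(a) *If $\delta(k;\Gamma,\Gamma')\ge1/\Omega$ for some $k\asymp1$, then both groups satisfy (3.3).*

(b) *If both groups satisfy (3.3), then*
$$
\bar\delta(\tau)\le\begin{cases}\Omega^C(1+H^2|\tau|)^{-d/20},&|\tau|\le L^{-3/2},\\ \Omega^C\,\Theta\,|\tau|^{d/20},&L^{-3/2}\le|\tau|\lesssim1.\end{cases} \tag{3.4}
$$
*Moreover, for $0<\eta\le1$,*
$$
H^2\,\big|\{|\tau|\lesssim1:\ \bar\delta(\tau)\ge\eta\}\big|\le(\Omega\Theta/\eta)^{C/d}. \tag{3.5}
$$

*Proof.* (a) Take a maximal family of disjoint translates of $P/\sigma$ centered in $\Gamma$, say $n$ of them. Their doubles cover $\Gamma$. Apply (3.1) to each double, using (3.2) for $\Gamma'$. This gives $\Omega^{-2}\lesssim n\,\Omega\,\sigma^{-9d/10}$.

By disjointness, $n\,|\Gamma\cap(x+P/\sigma)|\le|\Gamma+\Gamma|\le\Omega|\Gamma|$. This proves (3.3) for $\Gamma$, and the case of $\Gamma'$ is symmetric.

(b) We apply (3.1) in three ranges.

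First let $|\tau|=\sigma/H^2\le L^{-3/2}$. We may assume $\sigma\ge1$. The part of each rectangle $D$ inside $O(P)$ is covered by $O(\sigma^m)$ translates of $P/\sigma$. Thus (3.3) gives $\bar\delta^2\le\Omega^C\sigma^{d+2m-9d/5}$.

If $L^{-3/2}\le|\tau|\le L^{-1/2}$, cover $D$ by unit balls and use the multiplicity bound:
$$\delta^2\lesssim L^{d/50}\Big(|\tau|+\frac1{|\tau|h^2}\Big)^d\lesssim L^{-0.28d}.$$

If $|\tau|\ge L^{-1/2}$, then (3.2) gives $\delta^2\lesssim\Omega^2|\tau|^{4d/5}$. These three estimates imply (3.4).

Next we prove the multiplicative inequality
$$
\bar\delta(\tau_1)\,\bar\delta(\tau_2)\le\Omega\,\bar\delta(\tau_1-\tau_2). \tag{3.6}
$$
For unit vectors $f_l\in L^2(\Gamma)$ and $g_l\in L^2(\Gamma')$, let $I_l=\iint f_l(x)g_l(y)e(2\tau_lx\cdot y)\,dx\,dy$. In $I_1\overline{I_2}$, write the second pair of variables as $(x+s,y+t)$. For fixed $s$ and $t$, the integral in $(x,y)$ has kernel $e(2(\tau_1-\tau_2)x\cdot y)$, up to modulations. Hence
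$$
|I_1I_2|\le\delta(\tau_1-\tau_2;\Gamma,\Gamma')\int\|f_1f_2(\cdot+s)\|_2\,ds\int\|g_1g_2(\cdot+t)\|_2\,dt .
$$
By Cauchy–Schwarz, the last two integrals are at most $|\Gamma+\Gamma|^{1/2}$ and $|\Gamma'+\Gamma'|^{1/2}$. This proves (3.6).

Let $Z=(\Omega\Theta/\eta)^{C/d}$. By (3.4) and (3.6), two points of the set in (3.5) differ by at most $Z/H^2$ or by at least $1/Z$. The set therefore has measure $O(Z^2/H^2)$. ∎

### 3.3. Two decompositions of a class

Fix an even smooth probability density $\psi$ adapted to a small dilate of $P^*$, with $\widehat\psi\ge\frac12$ on a sufficiently large dilate of $P$. For a subset $A$ of a class $X_i$, put
$$
\mu_A=\frac1{\#X_i}\sum_{x\in A}\psi(\cdot-x+z_i),\qquad \mu_A^\circ=\mu_A*\mu_A(-\,\cdot).
$$
Use the same notation for classes of $Y$.

Suppose that the coefficients are supported on $A\subset X_i$ and $B\subset Y_j$, and let $s=kw_iw_j$. Then
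$$
\beta_{ij}(k)^4\lesssim\int\mu_B^\circ(y)\,|\widehat\mu_A(2sy)|^2dy=\iint\mu_A^\circ(x)\,\mu_B^\circ(y)\,e(2s\,x\cdot y)\,dx\,dy. \tag{3.7}
$$
Indeed, two applications of Cauchy–Schwarz give this bound for the unsmoothed measures. The expression is symmetric in $A$ and $B$, so the lower bound on $\widehat\psi$ lets us smooth one measure at a time.

The next two lemmas are proved in Appendix B. The parameter $v$ plays the role of the volume of a structured set containing the points.

**Lemma 3.5 (Types).** *Every class $X_i$ splits into parts indexed by $O(\log^2L)$ dyadic pairs $(v,\lambda)$, called types, with $v,\lambda=L^{O(1)}$ and $\lambda\le1$. The part $A$ of type $(v,\lambda)$ satisfies $\|\mu_A^\circ\|_2^2\le1/v$. Moreover, there is a function $\omega=\sum_{l\le2/\lambda}|p_l|^2$ such that*
$$
\omega\ge1\ \text{ on }A-z_i,\qquad \int\omega\lessapprox\lambda v,\qquad \|\widehat\omega\|_1\lesssim\lambda^{-3},\qquad |\widehat p_l|\le L^{O(1)}|\widehat\psi| .
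$$

**Lemma 3.6 (Pieces).** *Let $A\subset X_i$ satisfy $\|\mu_A^\circ\|_2^2\le1/v$, and let $K$ be given. Then $A$ splits into pieces and a remainder with the following properties.*

- *Each piece has at least $K^{-C}\#X_i$ points and lies in a translate of a $K^C$-group of measure at most $K^Cv$.*
- *If the coefficients are supported on the remainder and on a set $B\subset Y_j$ with $\|\mu_B^\circ\|_2^2\le1/v'$, then $\beta_{ij}(k)^{16}\lesssim(Kvv')^{-1}$.*

## 4. Estimates for one pair of components

A labeled set is an *$\Omega$-component with group $\Gamma$* if $\Gamma$ is an $\Omega$-group and each class $X_i$ of the set satisfies $w_iX_i\prec_\Omega\Gamma$.

In this section $X$ and $Y$ are $\Omega$-components with regular groups $\Gamma$ and $\Gamma'$, and $|\Gamma||\Gamma'|\le\Omega$. We write $\delta(k)=\delta(k;\Gamma,\Gamma')$.

### 4.1. Sparse and dense types

The essential feature of the next lemma is the small exponent of $\Omega$ in its first bound.

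**Lemma 4.1.** *Let the coefficients be supported on the parts of types $(v,\lambda)$ in $X$ and $(v',\lambda')$ in $Y$, and put $\Pi=vv'$. Then, for every $k\asymp1$,*
$$
\mathcal S_k\le\Omega^{C/m}\min(\Pi,1/\Pi)^{1/18},\qquad \mathcal S_k\le\Omega^C\,\delta(k)^{1/4}\,\Pi^{-1/8}.
$$

*Proof.* The support of $\mu_A^\circ$ is covered by $\Omega^C$ translates of $\Gamma/w_i$, and similarly for $B$. Thus (3.7) gives
$$
\beta_{ij}(k)^4\lesssim\Pi^{-1/2}\min\{1,\Omega^C\delta(k)\}. \tag{4.1}
$$
With Lemma 3.2(a), this proves the second bound, and the first when $\Pi\ge1$. From now on let $\Pi<1$, and assume that $\mathcal S_k$ is not negligible.

*Step 1: Uniformization.* By Lemma 3.2(a) and dyadic pigeonholing, there are numbers $\beta\gtrapprox\mathcal S_k$, $\rho$ and $\rho'$, and a set $\mathcal E$ of pairs $(i,j)$, called edges, with the following properties. On each edge,
$$G_k(i,j)\ne0,\qquad \beta_{ij}(k)\ge\beta,\qquad \mathfrak m(X_i)\asymp\rho,\qquad \mathfrak m(Y_j)\asymp\rho'.$$
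Moreover,
$$
\#\mathcal E\ge\frac{\beta h}{L\rho\rho'}. \tag{4.2}
$$

Put $\Xi=\Omega/(\beta\Pi)$. By (4.1), $\delta(k)\ge\Xi^{-C}$. Lemma 3.4(a) then gives (3.3) with $\Xi$ in place of $\Omega$.

On an edge, $\mu_A^\circ$ has integral at least $\beta^2$ and support of measure at most $\Omega^C|\Gamma|$. Hence $v\le\Omega^C\beta^{-4}|\Gamma|$, and similarly $v'\le\Omega^C\beta^{-4}|\Gamma'|$. Since $|\Gamma||\Gamma'|\le\Omega$, we obtain
$$
\Xi^{-C}v\le|\Gamma|\le\Xi^Cv. \tag{4.3}
$$

*Step 2: A majorant with small quadratic exponential integrals.* Fix $i$. Translate its part $A$ by $-z_i$, and take $\omega$ from Lemma 3.5. Let
$$g=\frac{\psi*\mathbf 1_{\Gamma/w_i}}{|\Gamma/w_i|},\qquad D=A+\operatorname{supp}g,\qquad \phi=\mathbf 1_D*g.$$
Then $0\le\phi\le1$, $\phi=1$ on $A$, and $\|\widehat\phi\|_1\le\|\mathbf 1_D\|_2\|g\|_2\le\Omega^C$.

Expanding the convolution gives, uniformly in $\xi$,
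$$\Big|\int\phi(x)\,e(w_i^2\tau|x|^2+\xi\cdot x)\,dx\Big|\le\Omega^C\delta(\tau;\Gamma,\Gamma).$$
Write $\bar\delta(\tau)=\delta(\tau;\Gamma,\Gamma)/|\Gamma|$. Expand $\omega\phi$ in a Fourier integral and use (4.3). Together with the trivial bound $\int\omega$, this gives
$$
\Big|\int\omega\phi^2\,e(w_i^2\tau|x|^2+\xi\cdot x)\,dx\Big|\lessapprox\lambda v\,W(\tau),\qquad W:=\min\{1,(\Xi/\lambda)^C\bar\delta\}. \tag{4.4}
$$

Put $K_1=(\Xi/\lambda)^{C/m}$ and $K_2=K_1(1+1/v)^{C/m}$. Lemma 3.4(b), applied to the pair $(\Gamma,\Gamma)$, yields
$$
H^2\int_{|\tau|\le L^{-3/2}}W\le K_1,\qquad H^2\int_{L^{-3/2}\le|\tau|\lesssim1}W(\tau)\,|\tau|^{-m}d\tau\le K_2. \tag{4.5}
$$
The first estimate follows directly from (3.4). For the second, split into the dyadic level sets $\bar\delta\asymp\eta$. On each of them, (3.4) gives $|\tau|^{-m}\le(\Xi\Theta/\eta)^{Cm/d}$, and (3.5) bounds the measure. Sum over $\eta$, using $m/d\le1/m$ and $\Theta\le\Xi^C(1+1/v)^2$.

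*Step 3: Counting the phases that correlate with one class.* Cut the unit sphere of $V$ into $O((L/h)^{m-1})$ caps $\theta$ of diameter $h/L$. Let $n_{i\theta}$ be the number of edges $(i,j)$ for which $z_j-z_i$ points into $\theta$.

For each such edge, put $s_j=kw_iw_j$ and choose $y_j\in Y_j$ with
$$\Big|\sum_{x\in X_i}a_x\,e(s_j|x-y_j|^2)\Big|\ge\beta\,\#X_i.$$
Since $G_k(i,j)\neq0$, the vectors $2s_j(z_i-y_j)$ all lie in one translate of $O(P)$. Absorb this common frequency into the coefficients. By Cauchy–Schwarz there is then a sum
$$f(x)=\sum_jc_j\,e(s_j|x|^2+\xi_j\cdot x),\qquad |c_j|=1,\quad \xi_j\in O(P),$$
such that $\beta^2n_{i\theta}^2\,\#X_i\le\sum_{x\in A}|f(x)|^2$.

Each function $p_l\phi f$ is supported in $O(P)$ and is smooth at the scale $P^*$. Its Fourier transform is therefore negligible outside $L^{o(1)}P$. Since $A$ is $1$-separated, the large sieve inequality gives
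$$\sum_{x\in A}|f(x)|^2\le\sum_l\sum_{x\in A}|(p_l\phi f)(x)|^2\lessapprox|P|\int\omega\phi^2|f|^2.$$
We have $\#X_i/|P|\asymp\rho(L/h)^m$. Expanding $|f|^2$ and using (4.4), we get
$$
\beta^2\rho\,(L/h)^m\,n_{i\theta}^2\lessapprox\lambda v\sum_{j,j'}W(\tau_{ijj'}),\qquad \tau_{ijj'}:=\frac{k(w_j-w_{j'})}{w_i}.
$$

There are $O(\rho^{-1}(L/h)^{m-1})$ pairs $(i,\theta)$. Cauchy–Schwarz and (4.2) give
$$\sum_{i,\theta} n_{i\theta}^2\gtrsim\#\mathcal E\cdot\beta(h/L)^m/\rho'.$$
Let $\mathcal N(\tau)$ count the triples $(i,j,j')$ for which $(i,j)$ and $(i,j')$ are edges with the same cap and $|\tau_{ijj'}-\tau|\le H^{-2}$. The function $W$ changes by a bounded factor at the scale $H^{-2}$. With $r=\rho/\rho'$, we obtain
$$
\beta^3r\,\#\mathcal E\lessapprox\lambda v\,H^2\int W(\tau)\,\mathcal N(\tau)\,d\tau. \tag{4.6}
$$

*Step 4: Counting triples.* Given an edge $(i,j)$ and $\tau$, there are $O(1)$ choices of $w_{j'}$. The cap and the condition $G_k(i,j')\ne0$ then leave $O(1)$ boxes for $j'$. Hence $\mathcal N(\tau)\lesssim\#\mathcal E$.

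For $|\tau|\ge L^{-3/2}$ there is a second bound. In any counted triple,
$$
|z_j-z_{j'}|=\frac L{2kw_i}\Big|\frac1{w_j}-\frac1{w_{j'}}\Big|+O(h)=\frac{L|\tau|}{2k^2w_jw_{j'}}+O(h).
$$
By Lemma 3.2(c), there are $O((h/L)\rho'^{-2})$ such pairs $(j,j')$. Each pair leaves $O(|\tau|^{-1})$ values of $w_i$, then $O(|\tau|^{1-m})$ caps, and then $O(1)$ boxes for $i$. By (4.2),
$$\mathcal N(\tau)\lesssim|\tau|^{-m}\,\#\mathcal E\cdot r/\beta .$$
Inserting both bounds and (4.5) into (4.6) gives
$$
\beta^3r\lessapprox\lambda v\,\big[K_1+K_2\min(1,r/\beta)\big]. \tag{4.7}
$$

*Step 5: Conclusion.* Suppose that the second term in (4.7) dominates. Then $\beta^4\lessapprox vK_2$. For large $m$ this implies $1/v\lessapprox(K_1/\beta^4)^2$, and hence $K_2\lessapprox K_1^2/\beta$.

Whichever term dominates, we therefore have
$$
r\lessapprox\beta^{-4}\lambda vK_1^2\le\beta^{-4}\,\Xi^{C/m}\,v,
$$
because the factor $\lambda$ absorbs $\lambda^{-C/m}$. Exchanging $X$ and $Y$ gives $1/r\lessapprox\beta^{-4}\Xi^{C/m}v'$.

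Multiplying the two bounds gives $\beta^8\lessapprox\Xi^{C/m}\Pi$. For large $m$, this implies $\beta^9\lessapprox\Omega^{C/m}\Pi^{1/2}$, as required. ∎

### 4.2. Reduction to the resonant values

**Proposition 4.2.** *There is a set $\mathcal K$ of values $k\asymp1$ such that $H^2|\mathcal K|\le\Omega^{C/m}$, $\delta(k)\ge\Omega^{-C}$ on $\mathcal K$, and for all coefficients bounded by $1$,*
$$
|\mathcal T|\lesssim H^2\int_{\mathcal K}\mathcal S_k\,dk+\Omega^{-100}. \tag{4.8}
$$
*In particular,*
$$
|\mathcal T|\lesssim\Omega^{C/m}\,\mathfrak m(X)\,\mathfrak m(Y)\,\mathbf 1_{\mathcal K\ne\emptyset}+\Omega^{-100}. \tag{4.9}
$$

*Proof.* Suppose that $\delta(k)\ge\eta$ for some $k\asymp1$, where $\eta\le1$. Then $\eta^2\le|\Gamma||\Gamma'|\le\Omega$. Lemma 3.4, with $\Omega/\eta$ in place of $\Omega$, gives
$$H^2\,|\{k\asymp1:\delta(k)\ge\eta\}|\le(\Omega/\eta)^{C/d}.$$

Eliminating $\Pi$ between the two bounds of Lemma 4.1, and summing over types, gives $\mathcal S_k\le\Omega^C\delta(k)^{1/13}$. Take $\mathcal K=\{k:\delta(k)\ge\Omega^{-C_1}\}$, with $C_1$ a large absolute constant. Lemma 3.1 and summation over dyadic $\eta\le\Omega^{-C_1}$ prove (4.8).

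For (4.9), use $\beta_{ij}\le1$ and Lemma 3.2(a) with $\kappa=\Omega^{C/m}$. ∎

## 5. Proof of the bilinear estimate

Suppose that Proposition 2.6 fails along a sequence $L\to\infty$, with $L^\varepsilon\le Q\le L$. Call an instance *bad* if
$$
|\mathcal T|\gtrapprox Q\,\mathfrak m(X)\,\mathfrak m(Y)+Q^{-10}.
$$
There is then a bad instance with $H=L$. Two operations preserve badness. We may split $X$ and $Y$ into $L^{o(1)}$ subsets and keep a suitable pair. We may also delete a subset whose contribution to $\mathcal T$ is $O(Q^{-11})$.

A *state with parameters $(H,\Lambda,M,B)$*, where $\Lambda\ge Q$ and $M,B\ge1$, is a bad labeled instance of width $H$ with the following structure. Each of $X$ and $Y$ is partitioned into at most $\Lambda$ sets, each a $\Lambda$-component. For all groups $\Gamma$ on the side of $X$ and $\Gamma'$ on the side of $Y$,
$$
|\Gamma||\Gamma'|\le M,\qquad \operatorname{mult}\Gamma\cdot\operatorname{mult}\Gamma'\le B .
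$$
The *cost* of the state is
$$
\mathcal C=B\,\Lambda^{A_1}M^{A_2/m}(L/H)^{d/20}\ge1 .
$$
The absolute constants $A_1,A_2$, and a third constant $A_3\ge1$, are chosen in Section 5.4. The constants $C$ below do not depend on them.

### 5.1. The initial state

**Lemma 5.1.** *There is a state with $H=L$ and $\Lambda,M,B\le L^C$.*

*Proof.* Take $w\equiv1$. After a bounded splitting, $X$ and $Y$ are single classes. Badness implies $\mathfrak m(X),\mathfrak m(Y)\gtrapprox L^{-11}$. Hence $\|\mu_X^\circ\|_2^2\le\|\mu_X\|_2^2\le L^{12}$, and likewise for $Y$.

Apply Lemma 3.6 with $v=v'=L^{-12}$ and $K=L^{300}$. By Lemma 3.1, the remainders contribute $O(L^{-15})$, and we delete them. The pieces are the components.

A translate of each group $\Gamma$ contains $L^{d-C}$ points that are $1$-separated. Hence
$$L^{d-C}\sup_x|\Gamma\cap B(x,1)|\lesssim|\Gamma+\Gamma|\le L^C,$$
which gives $\operatorname{mult}\Gamma\le L^C$. ∎

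### 5.2. Narrowing the slab

**Lemma 5.2.** *Given a state with $\mathcal C\le L^{d/10^4}$, one of the following holds.*

(i) *There is a state with the same parameters whose groups all satisfy (3.2) with $\Lambda^{A_3}$ in place of $\Omega$.*

(ii) *For some $\sigma\ge1$, there is a state with parameters*
$$
\big(H/\sigma,\ \ \Lambda^C\sigma^2,\ \ M\Lambda^C\sigma^{4d},\ \ B\Lambda^{C-A_3}\sigma^{-d/10}\big).
$$

*Proof.* Sort the components by a dyadic scale at which the condition in (i) fails, if there is one. We obtain either (i), or a state in which all groups on one side, say that of $X$, satisfy
$$
\sup_x|\Gamma\cap(x+\sigma P^*)|\gtrsim\Lambda^{A_3}\sigma^{d/10}|P^*| \tag{5.1}
$$
for a common $\sigma\lesssim L^{1/2}$. This forces $\sigma\to\infty$ and $\sigma^{d/10}\lesssim B$. The cost bound then gives $H_1:=H/\sigma\ge L^{0.95}$.

*The new slab.* After a bounded splitting and a rotation of $V$, we have $x_1-y_1\asymp L$ on $X\times Y$. For $\alpha,\gamma\in V^\perp$, let
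$$S_{\alpha,\gamma}=\{x:\ |x''-x_1\alpha-\gamma|\le H_1\}.$$
The parameters of the slabs containing both $x$ and $y$ form a set of measure $c_dH_1^{2(d-m)}(x_1-y_1)^{m-d}$. This set lies in the region $|\alpha|\lesssim H/L$, $|\gamma|\lesssim H$.

It follows that $\mathcal T$ is a bounded multiple of an average over this region. The quantity averaged is the form of $X\cap S_{\alpha,\gamma}$ and $Y\cap S_{\alpha,\gamma}$, normalized with width $H_1$ and carrying the extra factor $((x_1-y_1)/L)^{d-m}$. In the same way, the average product of the two new masses is comparable to $\mathfrak m(X)\mathfrak m(Y)$.

Expand the extra factor into monomials and absorb them into the coefficients. After a translation, some slab gives a bad instance of width $H_1$.

*The new groups.* The new subspace makes an angle $O(H/L)$ with $V$. Its rectangle $P_1$ therefore satisfies $P_1\subset O(P/\sigma)$ and $P/\sigma^2\subset O(P_1)$. By duality,
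$$
\sigma P^*\subset O(P_1^*),\qquad P_1^*\subset O(\sigma^2P^*).
$$
Round the labels to $H_1^{-2}\mathbb Z$, and replace each group $\Gamma$ by $\Gamma_1=\Gamma_{P_1}+P_1^*$.

Within a component, a new class meets $O(\sigma^2)$ old classes. On each of them, rounding changes $wx$ by a constant plus an element of $O(H_1^{-2}P_1)\subset O(P_1^*)$. By (F2), the components are now $\Lambda^C\sigma^2$-components. Also $|\Gamma_1|\le\Lambda^C\sigma^{2d}|\Gamma|$.

It remains to bound the multiplicities. In the intersection of $\Gamma+\Gamma$ with a ball of radius $2$, take a maximal set of $n$ points whose translates of $\sigma P^*$ are disjoint. For a suitable ball, $\operatorname{mult}\Gamma_1\lesssim n$. Adding $\Gamma\cap(x+\sigma P^*)$ to these points gives disjoint subsets of $\Gamma+\Gamma+\Gamma$ inside a ball of bounded radius. Hence
$$
n\,|\Gamma\cap(x+\sigma P^*)|\lesssim\Lambda^2\,|P^*|\operatorname{mult}\Gamma .
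$$
Use (5.1) on the side of $X$. On the side of $Y$, use $|\Gamma'\cap\sigma P^*|\gtrsim|P^*|$. This gives the last parameter in (ii). ∎

### 5.3. Simplifying the groups

**Lemma 5.3.** *Consider a state as in Lemma 5.2(i), with $\mathcal C\le L^{d/10^4}$, and put $\Omega=\Lambda^{A_3}M$. Then there is a state with parameters*
$$
\big(H,\ \ \Omega^{C/m},\ \ \Omega^{C/m},\ \ B\Lambda^C\Omega^{C/m}\big).
$$

*Proof.* All groups are regular $\Omega$-groups. Let $K=\Omega^{C/m}\le\Omega$, with the constant large enough to cover each use of Section 4 below. Until the last step, deleted points are kept with coefficient zero.

Summing (4.9) over pairs of components gives $|\mathcal T|\lesssim K\,\mathfrak m(X)\mathfrak m(Y)+\Omega^{-98}$. Badness forces $K\ge Q^{1/2}$. We may therefore delete contributions of size $O(K^{-22})$.

*Step 1: Merging components.* Call a component of $X$ and a component of $Y$ *linked* if their set $\mathcal K$ is nonempty. Suppose that some component of $Y$ is linked to unused components of $X$ of total mass at least $K^{-30}$. Collect these components into a *cluster*, and repeat as long as possible.

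By (4.9), the leftover components contribute $O(K^{-29})$, and we delete them. Do the same for $Y$. There are $O(K^{30})$ clusters on each side.

For each component $U$ of a cluster, choose $k_U$ in its set $\mathcal K$ with the common partner. Fix one component $U_0$ of the cluster. Lemma 3.3 gives $k_U\Gamma_U\prec_{\Omega^C}k_{U_0}\Gamma_{U_0}$.

On $U$, replace the label $w$ by $wk_U/k_{U_0}$, rounded to $H^{-2}\mathbb Z$. The cluster becomes a single $\Omega^C$-component with the regular group $\Gamma_{U_0}$. Each of its classes is a union of $O(\Lambda)$ old classes. From now on, we apply Section 4 to pairs of clusters.

*Step 2: Fixing the types.* Apply Lemma 3.5 to the classes of all clusters. Keep one type $(v,\lambda)$ in $X$ and one type $(v',\lambda')$ in $Y$, so that the instance remains bad. By (4.8) and Lemma 4.1,
$$K^{-22}\le|\mathcal T|\le K^C\min(vv',1/(vv'))^{1/18}+\Omega^{-90}.$$
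Consequently
$$
K^{-C}\le vv'\le K^C. \tag{5.2}
$$

*Step 3: Extracting new groups.* Apply Lemma 3.6 to the retained part of each class, with a large fixed power of $K$. By (5.2), (4.8) and Lemma 3.2(a), the remainders can be deleted.

Each class now has at most $K^C$ pieces. For each piece $p$, with label $w$, the set $wp$ lies in a translate of a $K^C$-group $\Gamma_p$. These groups have measure at most $K^Cv$ on the side of $X$ and at most $K^Cv'$ on the side of $Y$. By (5.2), $|\Gamma_p||\Gamma_q|\le K^C$ for pieces $p\subset X$ and $q\subset Y$.

We next bound their multiplicities. A piece $p$ of a class $X_i$ has a subset $p'$ of at least $(K\Lambda)^{-C}\#X_i$ points in one translate of $t\Gamma$, where $\Gamma$ is an old group and $t\asymp1$. Since $\|\mu_{p'}^\circ\|_2^2\le1/v$, the support of $\mu_{p'}^\circ$ has measure at least $(K\Lambda)^{-C}v$.

This support is covered by $(K\Lambda)^C$ translates of $\Gamma_p/w$, and also by that many translates of $t\Gamma$. By (F1), $\Gamma_p/w\prec_{(K\Lambda)^C}t\Gamma$. Therefore
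$$
\operatorname{mult}\Gamma_p\le(K\Lambda)^C\operatorname{mult}\Gamma. \tag{5.3}
$$

*Step 4: Assembling the pieces.* Fix two clusters and $k\in\mathcal K$. Call pieces $p$ and $q$ *resonant* if $\delta(k;\Gamma_p,\Gamma_q)\ge K^{-C_2}$.

By (3.7) and (5.2), a nonresonant pair contributes at most $K^{C-C_2/4}$ to $\beta_{ij}(k)$. For a large absolute $C_2$, all nonresonant pairs together contribute $O(K^{-30})$ to the bounds (4.8), summed over the clusters. This holds for all coefficients bounded by $1$.

If $p$ and $\tilde p$ are resonant with the same $q$, Lemma 3.3 gives
$$
\Gamma_{\tilde p}\prec_{K^{C_3}}\Gamma_p, \tag{5.4}
$$
where $C_3$ is absolute. Note that the relation (5.4) does not involve $k$ or $q$.

Inside each cluster of $X$, look for an unused piece $p$ such that the unused pieces $\tilde p$ satisfying (5.4) have total mass at least $K^{-C_4}$. Make these pieces into a new component, with group $\Gamma_p$, and repeat as long as possible.

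Let $X_0$ be the leftover part of the cluster. The pairs in $X_0^2$ whose pieces satisfy (5.4) have mass $O(K^{-C_4})$. Let $G$ be the restriction of $G_k$ to resonant pairs whose first point is in $X_0$. Then $GG^*$ is supported on pairs satisfying (5.4). Cauchy–Schwarz and Lemma 3.2(b) give
$$
\Big(\iint G\Big)^2\lesssim\iint GG^*\lesssim K^{-C_4/2}\,\|G_kG_k^*\|_{\mathrm{HS}}\lesssim K^{-C_4/2}.
$$
For a large absolute $C_4$, (4.8) shows that all the sets $X_0$ can be deleted. Do the same for $Y$.

At most $K^C$ components remain, each a $K^C$-component. The size bound of Step 3 and (5.3) give the stated parameters. ∎

### 5.4. Proof of Proposition 2.6

Fix one constant $C\ge1$ that is valid in Lemmas 5.1–5.3, and set
$$A_1=C+2,\qquad A_2=C(A_1+2),\qquad A_3=A_2+1.$$
Take $d_0$ large enough for the preceding sections, and so large that for $d\ge d_0$ the following hold: the initial state has cost at most $L^{d/10^4}$, $m\ge A_2\max(A_3,160)$, and $d\ge80A_1$.

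Lemma 5.2(ii) multiplies the cost by at most
$$
\Lambda^{C(A_1+2)-A_3}\,\sigma^{2A_1+4dA_2/m-d/20}\le\Lambda^{-1}.
$$
Lemma 5.3 multiplies the cost by at most
$$
\Lambda^{C-A_1}M^{-A_2/m}\,\Omega^{A_2/m}=\Lambda^{-2+A_2A_3/m}\le\Lambda^{-1}.
$$
Since $\Lambda\ge Q\ge L^\varepsilon$, every state of cost at most $L^{d/10^4}$ leads to a state whose cost is smaller by a factor $L^\varepsilon$. After $O(1/\varepsilon)$ steps the cost is below $1$, which is impossible. The number of steps does not depend on $L$, so all implicit constants and factors $L^{o(1)}$ remain admissible. ∎

## 6. Sampling and proof of the spectral bound

### 6.1. Smooth envelopes of a ball

**Lemma 6.1.** *Let $d\ge d_0$, $0<\varepsilon<1$ and $R\ge2$. There are $f^\pm\in C_c^\infty(\mathbb R^d)$ with $f^-\le\mathbf 1_{|\xi|<R}\le\mathbf 1_{|\xi|\le R}\le f^+$ such that, for every finite $1$-separated set $X$,*
$$
\big\|\big(\widehat{f^\pm}(x-y)\big)_{x,y\in X}-|B(0,R)|\,I\big\|\lesssim R^{d-2+\varepsilon}.
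$$

*Proof.* In Proposition 2.6, put $\varrho=\#X\,\#Y/L^{2d}$ and choose $Q=L^\varepsilon(1+\varrho^{-1/11})$. This gives
$$
\Big|\sum_{x,y} a_xb_y\,e(L|x-y|)\Big|\lesssim L^{d-1+\varepsilon}\,\varrho^{9/22}\,(\#X\,\#Y)^{1/2}. \tag{6.1}
$$
For bounded $L$, this inequality is trivial.

Let $R'=R\pm2/R$, and let $\eta$ be a smooth radial probability density supported in the unit ball. Define $f^\pm=\mathbf 1_{B(0,R')}*R^d\eta(R\,\cdot)$. Then
$$\widehat{f^\pm}(x)=(R'/|x|)^{d/2}J_{d/2}(2\pi R'|x|)\,\widehat\eta(x/R),$$
and the diagonal entries are $|B(0,R)|+O(R^{d-2})$.

Decompose the off-diagonal part smoothly into the ranges $|x-y|\asymp D$, with $D\ge1$ dyadic. Put $S=R'/D$ and $L=(R'D)^{1/2}$. By the asymptotic expansion of the Bessel function, each range contributes two kernels
$$
R^dL^{-d-1}(1+1/S)^{-3d}\,e(\pm R'|x-y|)\,\chi\big((x-y)/D\big).
$$
Here the functions $\chi$ are uniformly smooth and supported in a fixed annulus.

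Cut space into cubes whose side is a small multiple of $D$. Each cube interacts with $O(1)$ others, so it suffices to treat one pair of cubes. A Fourier expansion removes $\chi$. Dilation by $S^{1/2}$ turns the phase into $\pm L|x-y|$ and gives the geometry of Proposition 2.6.

If $S\ge1$, the dilated sets are $1$-separated and $\varrho\lesssim S^{-d}$. If $S<1$, split each of them into $O(S^{-d/2})$ sets that are $1$-separated. Apply (6.1) to the dyadic level sets of the coefficients. The range $D$ then has operator norm
$$
\lesssim R^dL^{-2+2\varepsilon}\min\{S^{-9d/22},S^{2d}\}.
$$
Since $L^2\asymp R^2/S$, the sum over $D$ is $O(R^{d-2+2\varepsilon})$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

### 6.2. Proof of Theorem 2.1

By scaling, assume $\Delta=1$. Let $F(\xi)=\sum_jx_j\,e(\xi\cdot\tau_j)$.

*Step 1: Balls.* Poisson summation gives
$$
T^{-d}\sum_{k\in\mathbb Z^d}f^\pm(k/T)\,|F(k/T)|^2=\sum_{j,l}x_j\overline{x_l}\sum_{q\in\mathbb Z^d}\widehat{f^\pm}(\tau_l-\tau_j+Tq).
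$$
Apply Lemma 6.1 to the $1$-separated set $\{\tau_j+Tq:|q|_\infty\le n\}$, with the coefficients $x_j$ repeated periodically. Divide by $(2n+1)^d$ and let $n\to\infty$. The right side above is then seen to equal
$$\big(|B(0,R)|+O(R^{d-2+\varepsilon})\big)\|\boldsymbol x\|_2^2.$$
The pointwise inequalities for $f^\pm$ prove the theorem for a ball of radius $R\ge2$, whatever value in $[0,1]$ is assigned on its boundary. Smaller balls are dominated by the ball of radius $2$.

*Step 2: General profiles.* We follow [1]. Let $\chi_\rho$ be the indicator of the ball of radius $\rho$, with value $\frac12$ on its boundary. If $\varphi$ has compact support, then
$$\varphi(|\xi|)=-\int\chi_\rho(\xi)\,dD\varphi(\rho)$$
at every point. Integrating Step 1 proves the theorem in this case.

In general, truncate $\varphi$ at continuity points $R_n\to\infty$. Since $\varphi(+\infty)=0$, the added jump costs
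$$\varphi(R_n)(1+R_n)^{d-2+\varepsilon}\le\int_{\rho>R_n}(1+\rho)^{d-2+\varepsilon}\,d|D\varphi|(\rho)\longrightarrow0.$$
Monotone convergence completes the proof. ∎

### 6.3. Proof of Corollary 2.5

Let $F(\xi)=\sum_x a_xe(\xi\cdot x)$, with $\sum|a_x|^2=1$. Lemma 6.1 gives, for every $s\ge0$,
$$\int_{|\xi|\le s}|F|^2=|B(0,s)|+O\big((1+s)^{d-2+\varepsilon}\big).$$
The frequencies of $F$ lie in a ball of radius $q$. Convolution with a reproducing kernel therefore gives
$$
R^{d-1}\int_{S^{d-1}}|F(R\omega)|^2d\omega\lesssim q\int|F(\xi)|^2\big(1+q\,\big||\xi|-R\big|\big)^{-2d}d\xi .
$$
Sum over shells of width $1/q$. The right side is $O(R^{d-1}+qR^{d-2+\varepsilon})$. ∎

## 7. Discussion and perspectives

In high dimensions, no separated configuration is worse conditioned than the integer lattice by a fixed power of $R\Delta$. The constants here are not explicit, so the bounds of [1] remain the usable ones at moderate separation and in low dimension.

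Some restriction on the dimension is necessary. Two nodes on a very large torus can produce an error of order $(R\Delta)^{-(d+1)/2}$, which rules out the exponent $2$ for $d\le2$. The lattice theorem [8] suggests that $d_0=5$ might suffice, but our argument needs a far larger value. We do not know whether the factor $(R\Delta)^\varepsilon$ can be removed.

## Appendix A. Spherical shells

We prove Lemma 3.2. Rescale $V$ by $1/L$ and put $\eta=h/L$. All three assertions are trivial if $\eta\asymp1$, so assume that $\eta$ is small.

Spread the mass of each point uniformly over a ball of radius $\eta$ around its position $z$. The distribution of $z$ then has bounded density, and the shell conditions change only in their constants.

Choose a smooth $\zeta\ge0$ supported in $|z|\asymp1$, and a Schwartz function $\chi\ge0$, so that
$$
G_k\le\eta^{-1}\zeta(z-\tilde z)\,\chi\big(\eta^{-1}\log(2kw\tilde w|z-\tilde z|)\big)=\int\widehat\chi(\eta s)\,G^s\,ds,
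$$
where
$$G^s=\zeta(z-\tilde z)\,(2kw\tilde w|z-\tilde z|)^{2\pi\mathrm is}.$$
The labels enter $G^s$ only through unimodular functions of one point. The Hessian of $\log|z|$ is nondegenerate, so stationary phase bounds the Fourier transform of $\zeta(z)|z|^{2\pi\mathrm is}$ by $O((1+|s|)^{-m/2})$. Hence
$$|G^s|\lesssim1,\qquad \|G^s\|\lesssim(1+|s|)^{-m/2}.$$

For (a), use the first bound for $|s|\le\kappa$ and the second for $|s|>\kappa$.

For (b), the two bounds give
$$\|G^s(G^{s'})^*\|_{\mathrm{HS}}\lesssim(1+|s|)^{-m/4}(1+|s'|)^{-m/4},$$
which is integrable in $(s,s')$. The estimate passes to $G_k$ because its kernel is nonnegative and lies below the majorant.

For (c), the mass is $O(\eta^m)$ if $t\lesssim\eta$. Otherwise, cut $V$ into cubes of side $t$ and rescale. By the proof of (a), each of the $O(t^{-m})$ relevant pairs of cubes contributes $O(t^{2m}\eta/t)$. The total is $O(\eta)$. ∎

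## Appendix B. The two decompositions

*Proof of Lemma 3.5.* Translate so that $z_i=0$. We remove points until the class is exhausted. Let $A$ be the current remainder, and choose a dyadic $v$ with
$$\frac1{2v}<\int|\widehat\mu_A|^4\le\frac1v.$$
Then $v$ lies between two fixed powers of $L$. For some dyadic $\lambda\in[L^{-O(1)},1]$, the set $Z=\{\lambda\le|\widehat\mu_A|<2\lambda\}$ satisfies $\lambda^4|Z|\gtrapprox1/v$. Define
$$
p(x)=\frac2{\lambda|Z|}\int_Z\frac{\overline{\widehat\mu_A(\xi)}}{|\widehat\mu_A(\xi)|}\,\widehat\psi(\xi)\,e(-x\cdot\xi)\,d\xi .
$$
Then
$$\|\widehat p\|_1\le2/\lambda,\qquad \|p\|_2^2\lessapprox\lambda^2v,\qquad \sum_{x\in A}p(x)\ge2\,\#X_i.$$
Since $|p|\le2/\lambda$, at least $\lambda\,\#X_i/2$ points of $A$ satisfy $|p|\ge1$. Remove them and give them the type $(v,\lambda)$.

Each type occurs at most $2/\lambda$ times, and the corresponding functions $p$ give $\omega$. The part of a given type is contained in the remainder at the first occurrence of that type. Since $\|\mu_A^\circ\|_2^2=\int|\widehat\mu_A|^4$ is monotone in $A$, the energy bound follows. ∎

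*Proof of Lemma 3.6.* We use the Balog–Szemerédi–Gowers theorem in the following form [14, Theorem 2.31]. Let $S$ be a finite subset of an abelian group with at least $(\#S)^3/K$ additive quadruples. Then there is a symmetric set $\bar\Gamma$ with $\bar\Gamma+\bar\Gamma\prec_{K^C}\bar\Gamma$ and $\#\bar\Gamma\le K^C\#S$, a translate of which contains $K^{-C}\#S$ points of $S$.

Suppose that the current remainder $A$ has $\int|\widehat\mu_A|^8>1/(Kv)$. Round its points to the lattice $(h^{-1}\mathbb Z)^m\times(H^{-1}\mathbb Z)^{d-m}$. Let $\bar\mu$ be the resulting measure, with mass $1/\#X_i$ for each point. Put $f=\bar\mu*\bar\mu(-\,\cdot)$ and $n=v|P|$.

A convolution power of $\mu_A$ and the step function of the corresponding power of $\bar\mu$ are each dominated by boundedly many translates of the other. Hence
$$\|f\|_1\le1,\qquad \|f\|_2^2\lesssim1/n,\qquad \|f*f\|_2^2\gtrsim1/(Kn).$$

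Let $S=\{K^{-2}\le nf\le K^2\}$. By Young's inequality, removing the values of $f$ outside $S$ changes $\|f*f\|_2$ by $O(K^{-1}n^{-1/2})$. Thus $S$ has at least $K^{-C}n^3$ additive quadruples, while $\#S\le K^2n$.

The theorem gives a set $\bar\Gamma$ with $\#\bar\Gamma\le K^Cn$, one of whose translates has $f$-mass at least $K^{-C}$. Some translate then has $\bar\mu$-mass at least $K^{-C}$. The corresponding points form a piece. Its group is obtained by applying (F2) to $\bar\Gamma+P^*$, with $D=O(P)$.

Remove this piece and repeat. The final remainder satisfies $\int|\widehat\mu_A|^8\le1/(Kv)$. Since $\|\mu_B^\circ\|_{4/3}^4\le\|\mu_B^\circ\|_2^2\le1/v'$, Hölder's inequality in (3.7) gives $\beta_{ij}(k)^{16}\lesssim(Kvv')^{-1}$. ∎

## References

1. J. Gabet, M. Ferreira Da Costa, K. Lee, *Spectral conditioning of weighted multivariate Vandermonde operators via radial Beurling–Selberg approximation*, arXiv:2611.18900.
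2. A. Moitra, *Super-resolution, extremal functions and the condition number of Vandermonde matrices*, Proc. STOC, 2015.
3. S. Kunis, D. Nagel, A. Strotmann, *Multivariate Vandermonde matrices with separated nodes on the unit circle are stable*, Appl. Comput. Harmon. Anal. 58 (2022).
4. W. Li, *Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry*, Appl. Comput. Harmon. Anal. (2025).
5. J. J. Holt, J. D. Vaaler, *The Beurling–Selberg extremal functions for a ball in Euclidean space*, Duke Math. J. 83 (1996).
6. E. Landau, *Zur analytischen Zahlentheorie der definiten quadratischen Formen*, Sitzungsber. Preuss. Akad. Wiss. (1915).
7. V. Bentkus, F. Götze, *On the lattice point problem for ellipsoids*, Acta Arith. 80 (1997).
8. F. Götze, *Lattice point problems and values of quadratic forms*, Invent. Math. 157 (2004).
9. A. Iosevich, M. Rudnev, *On distance measures for well-distributed sets*, arXiv:math/0601501.
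10. K. Inami, J. Li, Y. Liang, B. Liu, F. Romero Acosta, *On the proof of Falconer distance conjecture*, arXiv:2611.13789.
11. H. Cairo, I. Gottlieb Fenves, V. Kovač, I. Oliveira, D. Zakharov, R. Zhang, *Power loss for the local Mizohata–Takeuchi estimate on smooth hypersurfaces*, arXiv:2611.22465.
12. E. Bombieri, H. Iwaniec, *On the order of $\zeta(\frac12+it)$*, Ann. Scuola Norm. Sup. Pisa 13 (1986).
13. H. L. Montgomery, *Topics in Multiplicative Number Theory*, Lecture Notes in Math. 227, Springer, 1971.
14. T. Tao, V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
15. J. Bourgain, A. Gamburd, *Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$*, Ann. of Math. 167 (2008).
16. M. Cowling, G. Mauceri, *On maximal functions*, Rend. Sem. Mat. Fis. Milano 49 (1979).
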